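# A sharp threshold for least favourable priors of monotone parametric functions in power series and Normal models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $X$ have a power series distribution on $\{0,\dots,N\}$, $N\le\infty$, with $\theta\in[0,m]$, and consider estimating a continuous, strictly increasing function $\gamma(\theta)$ under squared error loss. We show that a boundary supported prior is least favourable for *some* $\gamma$ if and only if $P_m(X=0)\ge 1/4$. The same inequality is necessary and sufficient for all least favourable priors to be finitely supported for *every* analytic $\gamma$. When it holds, however small $m$ may be, the supports that arise as $\gamma$ varies are exactly the closed sets that are not intervals. When it fails, some analytic $\gamma$ has a minimax estimator with constant risk and a least favourable prior with support $[0,m]$. For $N=\infty$, as in Poisson and Negative Binomial models, all these supports are realized by unique least favourable priors. For a $N(\theta,1)$ model with $|\theta|\le m$, we prove the same equivalence between boundary priors and finite supports, with threshold the Casella–Strawderman constant $1.0567\ldots$

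*Keywords:* Minimax estimation, restricted parameter space, least favourable prior, power series distributions, zero count probability, equalizer rule, bounded Normal mean.

*MSC:* 62C20; 62C10; 62F10; 62F30

## 1 Introduction

Many exact minimax solutions on a bounded interval come either from a prior on the two endpoints (e.g., Casella and Strawderman, 1981) or from a Bayes estimator with constant risk (e.g., Hodges and Lehmann, 1950). For discrete models that are degenerate at $\theta=0$, Jafari Jozani and Marchand (2007) obtained solutions of the first kind for a monotone function $\gamma(\theta)$, $\theta\in[0,m]$. They require that $m$ be small enough, and that the first three derivatives of the zero count probability with respect to $\gamma$ alternate in sign. To find out how far such results can go, we ask:

(A) How large can $m$ be, if a boundary prior is to be least favourable for at least one $\gamma$?

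(B) If the sign conditions are dropped, which priors can be least favourable?

We use the loss $(\delta-\gamma(\theta))^2$. The answers carry over to the $\gamma$-loss $(\gamma(\delta)-\gamma(\theta))^2$, which has the same least favourable priors.

Related work falls into two groups. **(i)** For a fixed estimand, boundary priors are known to be least favourable on short intervals under regularity conditions (DasGupta, 1985; Bader and Bischoff, 2003). Explicit cutoffs in discrete models are due to Marchand and MacGibbon (2000) and Marchand and Parsian (2006). **(ii)** Least favourable priors are finitely supported when the risk of the minimax estimator is analytic and not constant (Ghosh, 1964; Kempthorne, 1987). Dytso et al. (2022) bound the number of atoms needed for finite sample spaces, and Barletta and Dytso (2026) give lower bounds for a Normal mean with a large range. These works start from the estimand and look for the prior. We fix the model and the interval, and construct estimands for which given kinds of priors are least favourable.

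For power series families, both questions are governed by the position of $G(m)=P_m(X=0)$ relative to $1/4$. In the following summary, $\gamma$ ranges over continuous, strictly increasing functions.

| Support of a least favourable prior | $G(m)\ge1/4$ | $G(m)<1/4$ |
|---|---|---|
| $\{0,m\}$ | for some $\gamma$ | for no $\gamma$ |
| $[0,m]$ | for no $\gamma$ | for some analytic $\gamma$ |
| an infinite set | for no analytic $\gamma$ | for some analytic $\gamma$ |

Thus priors of full support become possible exactly where boundary priors become impossible. In the first regime we prove more: any two probability measures, one lying strictly to the left of the other, have a mixture that is least favourable for some $C^\infty$ increasing $\gamma$. Even for increasing polynomials, shortness of the interval gives no bound on the number of atoms in a Poisson model.

The functions $\gamma$ are obtained by fixed point arguments and are not in closed form. They depend on $m$, so there is no conflict with the results in (i), and we do not claim that they meet the sign conditions above.

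Section 2 contains the tools, including a uniqueness result for least favourable priors. Section 3 contains the main theorems. Section 4 treats Poisson, Negative Binomial and Binomial models, and gives the Normal version of the table.

## 2 Preliminary results and definitions

By a *power series model* we mean
$$p_\theta(x)=a_x\theta^x/f(\theta),\qquad x\in\mathcal X=\{0,\dots,N\},\qquad \theta\in I=[0,m],$$
where $1\le N\le\infty$, $a_0=1$, all $a_x>0$, and $m>0$ is smaller than the radius of convergence of $f$. The zero count probability $G=1/f$ satisfies $G(0)=1$ and $G'<0$. Independent samples are covered by taking $X$ to be their sum. By the *Normal model* we mean $X\sim N(\theta,1)$ with $\theta\in I=[-m,m]$. The lemmas below apply to both models unless stated otherwise.

Let $\Gamma$ be the class of continuous, strictly increasing functions on $I$. "Analytic" means real analytic on a neighbourhood of $I$. Single points and the empty set count as intervals, and $\Delta_s$ denotes the point mass at $s$. For a bounded estimator $\delta$, write $M(\theta)=E_\theta\delta(X)$ and $V(\theta)=\mathrm{Var}_\theta\,\delta(X)$, so that its risk is
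$$R(\theta)=V(\theta)+(M(\theta)-\gamma(\theta))^2. \tag{1}$$
The functions $M$ and $V$ are analytic. If estimators converge pointwise and boundedly, then by dominated convergence $M$, $V$ and all their derivatives converge uniformly on $I$.

For a nondegenerate prior $\pi$, the Bayes estimator $\delta_\pi$ is the posterior mean of $\gamma$. It is nondecreasing whenever $\gamma$ is, by monotone likelihood ratio. Degenerate priors have Bayes risk zero and are never least favourable. We denote the minimax risk by $\rho$ and use the following standard facts (e.g., Wald, 1950; Kempthorne, 1987).

**Lemma 1** *Let $\gamma\in\Gamma$. Least favourable priors exist, and they all have the same Bayes estimator. This estimator is minimax, and its risk equals $\rho$ on the support of each of them. Conversely, $\pi$ is least favourable if the risk of $\delta_\pi$ attains its maximum over $I$ at every point of $\operatorname{supp}\pi$.*

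**Lemma 2** *Let $\pi$ be least favourable for $\gamma\in\Gamma$, and suppose that the variance of $\delta_\pi$ satisfies $V<\rho$ on $I$. Then $\operatorname{supp}\pi$ is not an interval, and it is finite if $\gamma$ is analytic.*

**Proof.** The bias $B=M-\gamma$ satisfies $\int B\,d\pi=0$, and $B^2=\rho-V>0$ on $\operatorname{supp}\pi$. So $B$ takes both signs on the support and vanishes at some $t$ between two support points. Since $R(t)=V(t)<\rho$, the point $t$ is not in the support. If $\gamma$ is analytic, then $R-\rho$ is analytic and not identically zero, so it has finitely many zeros in $I$. ∎

The next result will show that the priors we construct are the only least favourable ones. Characterizations of a prior by particular posterior expectations are classical (see Sapatinas, 1995). We need one that is valid for an arbitrary $\gamma\in\Gamma$.

**Lemma 3** *Consider a power series model with $N=\infty$, or the Normal model. Let $\gamma\in\Gamma$, and let $\pi,\pi'$ be nondegenerate priors with $\delta_\pi=\delta_{\pi'}$. If $\pi$ has an atom at $b=\max\operatorname{supp}\pi$, then $\pi'=\pi$. In particular, a least favourable prior with such an atom is unique.*

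**Proof.** As $x\to\infty$, $\delta_\pi(x)\to\gamma(b)$, and similarly for $\pi'$. Hence $\max\operatorname{supp}\pi'=b$.

Put $s=\theta/b$ in the power series case and $s=e^{\theta-b}$ in the Normal case. The likelihood at an integer $x\ge0$ is proportional to $s^xc(\theta)$, where $c>0$ does not depend on $x$. Let $\mu,\mu'$ be the images of $c\,d\pi$ and $c\,d\pi'$ on $[0,1]$. Let $u(s)=\gamma(b)-\gamma(\theta)$, extended as a constant down to $s=0$ in the Normal case. Then $u$ is nonincreasing, positive on $[0,1)$, and $u(1)=0$.

Choose $\lambda$ so that $\nu=\mu'-\lambda\mu$ has no atom at $1$. We have
$$\iint (st)^x\{u(s)-u(t)\}\,\nu(ds)\,\mu(dt)=0,\qquad x=0,1,2,\dots \tag{2}$$
Indeed, this holds for $\mu'$ in place of $\nu$ by equality of the posterior means, and for $\mu$ by antisymmetry. By the Weierstrass theorem, the image of the signed measure $\{u(s)-u(t)\}\nu(ds)\mu(dt)$ under $(s,t)\mapsto st$ is zero.

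The part $t=1$ contributes the measure $\mu\{1\}\,u\,\nu$ to this image. On the remaining part, use $|u(s)-u(t)|\le u(st)$. Taking total variations gives the inequality of measures
$$\mu\{1\}\,u\,|\nu|\le u\,\kappa,$$
where $\kappa$ is the image of $|\nu|\otimes\mu|_{[0,1)}$ under multiplication. Divide by $u$ on $[0,1)$ and take $k$th moments:
$$\mu\{1\}\int s^k\,d|\nu|\le\int s^k\,d|\nu|\int_{[0,1)}t^k\,d\mu .$$
The last factor tends to $0$ as $k\to\infty$, so $\nu$ is concentrated at $0$. Now (2) with $x=0$ reads $\nu\{0\}\int\{u(0)-u(t)\}\mu(dt)=0$, and the integral is positive. Thus $\nu=0$ and $\pi'=\pi$. ∎

Our constructions solve (1) for $\gamma$, given $\delta$ and a constant value of the risk. There are two roots. Lemma 4 handles the case where they stay apart, and Lemma 5 the case where they meet.

**Definition 1** *In a power series model, let $\mathcal D$ be the set of nondecreasing $\delta:\mathcal X\to[0,2]$ with $\delta(0)=0$. For $\delta\in\mathcal D$, put $\gamma_\pm=M\pm\sqrt{1-V}$.*

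Thus $E_\theta(\delta-z)^2\le1$ if and only if $\gamma_-(\theta)\le z\le\gamma_+(\theta)$, with equality at the two ends.

**Lemma 4** *For $\delta\in\mathcal D$, the functions $\gamma_\pm$ are nondecreasing and*
$$-1\le\gamma_-\le1\le\gamma_+\le G^{-1/2}. \tag{3}$$
*If $0<\delta(1)<2$, then $V<1$ on $I$, and $\gamma_\pm$ are analytic with positive derivatives.*

**Proof.** The bounds follow from $M\ge0$, from $E_\theta(\delta-1)^2\le1$, and from $G\gamma_+^2\le E_\theta(\delta-\gamma_+(\theta))^2=1$.

Let $0<\delta(1)<2$. Then $V(0)=0$ and $V\le E_\theta(\delta-1)^2<1$ for $\theta>0$, so $\gamma_\pm$ are analytic. Fix $\theta$, and put $z=\gamma_\pm(\theta)$ and $h=(\delta-z)^2-1$. Implicit differentiation, with $h$ held fixed, gives
$$\gamma_\pm'(\theta)=\mp\frac{\partial_\theta E_\theta h}{2\sqrt{1-V(\theta)}}.$$
At $\theta=0$ we have $z=\pm1$ and $\partial_\theta E_\theta h=a_1\delta(1)(\delta(1)\mp2)$, so both derivatives are positive.

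Let $\theta>0$. We have $E_\theta h=0$, and $h(0),h(1)$ are not both zero, so $h$ takes both signs. Also $\theta\,\partial_\theta E_\theta h=E_\theta[(X-k)h(X)]$ for every real $k$. For the lower root, $\delta-z\ge-1$, so $h>0$ exactly on the upper set $\{\delta>z+1\}$. Taking $k$ to be the half-integer at which this set begins gives $\partial_\theta E_\theta h>0$. For the upper root, $\delta-z\le1$, so $h>0$ exactly on the lower set $\{\delta<z-1\}$, and likewise $\partial_\theta E_\theta h<0$.

Monotonicity for general $\delta\in\mathcal D$ follows by applying this to $(1-\epsilon)\delta+\epsilon1_{\{x\ge1\}}$ and letting $\epsilon\downarrow0$. ∎

**Definition 2** *A bounded estimator $\delta$ is* regular *if $V$ has a unique maximizer $t$ on $I$, with $t$ interior and $V''(t)<0$. In this case, put*
$$\gamma[\delta](\theta)=M(\theta)+\operatorname{sgn}(\theta-t)\sqrt{V(t)-V(\theta)}.$$

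**Lemma 5** *If $\delta$ is regular, then $\gamma[\delta]$ is analytic and $\delta$ has constant risk for estimating it. If in addition $\delta_j\to\delta$ pointwise and boundedly, then $\delta_j$ is regular for large $j$, and $\gamma[\delta_j]\to\gamma[\delta]$ in $C^1(I)$.*

**Proof.** By (1), the risk is $V(t)$. Taylor's formula gives $V(t)-V(\theta)=(\theta-t)^2H(\theta)$, where
$$H(\theta)=-\int_0^1(1-s)V''(t+s(\theta-t))\,ds$$
is analytic and positive on $I$. So $\gamma[\delta]=M+(\theta-t)\sqrt H$ is analytic.

Since $V_j\to V$ in $C^3(I)$, all maximizers of $V_j$ eventually lie in a neighbourhood of $t$ on which $V_j''<0$. Hence $\delta_j$ is regular, $t_j\to t$, and $H_j\to H$ in $C^1(I)$. ∎

The basic example in a power series model is
$$\delta^\circ=2\cdot1_{\{x\ge1\}},\qquad \gamma^\circ=3-4G. \tag{4}$$
Here $M=2(1-G)$ and $V=4G(1-G)$, so the risk is identically $1$. Up to an affine map, this is the Hodges–Lehmann estimator for the single Bernoulli trial $1_{\{X\ge1\}}$. If $G(m)<1/2$, then $\delta^\circ$ is regular and $\gamma[\delta^\circ]=\gamma^\circ$.

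Our last lemma replaces smooth estimands by polynomials.

**Lemma 6** *Let $\gamma\in C^\infty(I)$ with $\gamma'>0$, let $\delta$ be bounded with $V<1$ and $R\le1$ on $I$, and let $S\subset I$ be finite. There is a polynomial with positive derivative on $I$, equal to $\gamma$ on $S$, for which the risk of $\delta$ is less than $1$ on $I\setminus S$.*

**Proof.** Let $\psi(\theta)=\prod_{s\in S}(\theta-s)^2$. By Hermite interpolation, $\gamma=Q+\psi q$ with $Q$ a polynomial and $q\in C^\infty(I)$. Fix $\epsilon>0$ such that $\epsilon\psi<1$ and $\gamma+\epsilon\psi(M-\gamma)$ has positive derivative. Take a polynomial $\tilde q$ within $\eta$ of $q+\epsilon(M-\gamma)$ in $C^1(I)$, and set $\tilde\gamma=Q+\psi\tilde q$. For small $\eta$ we have $\tilde\gamma'>0$ and, off $S$,
$$|\tilde\gamma-M|\le(1-\epsilon\psi)\sqrt{1-V}+\eta\psi<\sqrt{1-V}.\qquad∎$$

## 3 Main results

Throughout this section the model is a power series model. We begin with restrictions that hold for every estimand.

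**Theorem 1** *Let $\pi$ be least favourable for $\gamma\in\Gamma$.*

*(a) If $G(m)<1/4$, then $\pi$ is not supported on $\{0,m\}$.*

*(b) If $G(m)\ge1/4$, then $\operatorname{supp}\pi$ is not an interval, and it is finite if $\gamma$ is analytic.*

**Proof.** Let $\delta=\delta_\pi$ and $D=\gamma(m)-\delta(0)>0$.

(a) If the support is $\{0,m\}$, then $\delta(x)=\gamma(m)$ for $x\ge1$, and $\rho=R(m)=G(m)D^2<D^2/4$. But $R\ge V=D^2/4$ at the point where $G=1/2$, a contradiction.

(b) The claim is clear for boundary priors, so let $\pi$ charge $(0,m)$. Then $\delta$ takes its values in the half-open interval $[\delta(0),\gamma(m))$. Therefore, on $I$,
$$V<D^2/4\le G(m)D^2\le R(m)\le\rho,$$
and Lemma 2 applies. ∎

The gap in part (b) turns out to be the only restriction on the support. On its two sides, the conditional distributions of the prior are arbitrary.

**Theorem 2** *Let $G(m)\ge1/4$, and let $\pi_0,\pi_1$ be probability measures on $[0,m]$ with $\max\operatorname{supp}\pi_0<\min\operatorname{supp}\pi_1$.*

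*(a) There are $w\in(0,1)$ and $\gamma\in C^\infty(I)$ with $\gamma'>0$ such that $(1-w)\pi_0+w\pi_1$ is least favourable for $\gamma$.*

*(b) If $G(m)>1/4$ and both supports are finite, then $\gamma$ can be chosen to be a polynomial.*

*(c) If $N=\infty$ and $\pi_1$ has an atom at the maximum of its support, then the least favourable prior in (a) and (b) is unique.*

**Proof.** First suppose that $G(m)=1/4$, $\pi_0=\Delta_0$ and $\pi_1=\Delta_m$. Then $\delta^\circ$ in (4) is Bayes for $\gamma^\circ$ with $w=2/3$ and has constant risk, which proves (a). We exclude this case in Steps 1 to 3.

*Step 1: a self-map of $\mathcal D$.* Fix a nondecreasing $C^\infty$ function $\chi:I\to[0,1]$ equal to $0$ on $\operatorname{supp}\pi_0$ and to $1$ on $\operatorname{supp}\pi_1$. For $\delta\in\mathcal D$, define
$$\gamma=(1-\chi)\gamma_-+\chi\gamma_+,\qquad
\lambda=\frac{\max\{0,-\int G\gamma_-\,d\pi_0\}}{\int G\gamma_+\,d\pi_1}. \tag{5}$$
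Let $T$ be the posterior mean of $\gamma$ under the prior proportional to $\pi_0+\lambda\pi_1$. It is defined at every $x$: if $\pi_0=\Delta_0$, then $\lambda>0$ because $\gamma_-(0)=-1$.

By Lemma 4, $\gamma$ is nondecreasing and $\gamma\le G(m)^{-1/2}\le2$. So $T$ is nondecreasing and $T\le2$. The choice of $\lambda$ gives $T(0)\ge0$, with equality if $\lambda>0$. Thus $\delta\mapsto T-T(0)$ maps $\mathcal D$ into itself. In the topology of pointwise convergence this map is continuous and $\mathcal D$ is compact and convex. The Schauder–Tychonoff theorem gives a fixed point $\delta=T-T(0)$.

*Step 2: the fixed point is Bayes.* Suppose that $\lambda=0$. Then $\delta\le T\le1$ by (3), so $V\le1/4$ and
$$\int M\,d\pi_0\le\int E_\theta T\,d\pi_0=\int\gamma_-\,d\pi_0<\int M\,d\pi_0,$$
which is absurd. Hence $\lambda>0$ and $T(0)=0$. So $\delta=\delta_\pi$ for $\pi=(\pi_0+\lambda\pi_1)/(1+\lambda)$.

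*Step 3: $0<\delta(1)<2$.* Under the posterior given $X=0$, the nondecreasing function $\gamma$ has mean $0$ and is at least $1$ with positive probability. Its covariance with $\theta$ is therefore positive, which says that $\delta(1)>0$. If $\delta(1)=2$, then $\gamma=2$ at $\pi$-almost every point of $(0,m]$. By (3), this happens only in the excluded case.

Lemma 4 now shows that $V<1$, that $\gamma\in C^\infty(I)$, and that
$$\gamma'=(1-\chi)\gamma_-'+\chi\gamma_+'+\chi'(\gamma_+-\gamma_-)>0.$$
The risk of $\delta$ is at most $1$, with equality on $\operatorname{supp}\pi$, so (a) follows from Lemma 1.

For (b), apply Lemma 6 with $S=\operatorname{supp}\pi$; this leaves the Bayes estimator unchanged. Part (c) is Lemma 3. ∎

Beyond the threshold, both conclusions of Theorem 1(b) fail.

**Theorem 3** *Let $G(m)<1/4$. There is an analytic $\gamma$ with $\gamma'>0$ whose minimax estimator has constant risk, and which has a least favourable prior made of three atoms and a positive constant density on $[0,m]$. If $N=\infty$, this is the only least favourable prior. The function $\gamma$ can be taken arbitrarily close to $3-4G$ in $C^1(I)$.*

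**Proof.** Let $t_0$ solve $G(t_0)=1/2$. The function $\gamma^\circ$ in (4) has positive derivative, with $\gamma^\circ(0)=-1$, $\gamma^\circ(t_0)=1$ and $2<\gamma^\circ(m)<3$. Consider the compact convex sets
$$\mathcal K_k=\{\delta:\mathcal X\to[-2,3]\ :\ \delta(0)=0,\ \ |\delta(x)-2|\le1/k\ \text{ for }1\le x\le k\wedge N\}.$$
Every sequence $\delta_k\in\mathcal K_k$ tends to $\delta^\circ$ pointwise and boundedly. By Lemma 5, we can fix $k$ so that each $\delta\in\mathcal K_k$ is regular and $\gamma=\gamma[\delta]$ is as close to $\gamma^\circ$ in $C^1(I)$ as we wish. In particular, we may assume that
$$\gamma'>0,\qquad -2<\gamma(0)<0,\qquad \gamma(t_0)<2<\gamma(m)<3.$$

Let $\tau$ be the average of $\Delta_m$ and the uniform distribution on $I$, and let $0<\epsilon<G(m)$. For $\delta\in\mathcal K_k$, set
$$b=\gamma^{-1}(2)\in(t_0,m),\qquad u=\frac{2G(b)+\epsilon\int G\gamma\,d\tau}{-\gamma(0)}>0.$$
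Let $T$ be the posterior mean of $\gamma$ under the prior $\pi\propto u\Delta_0+\Delta_b+\epsilon\tau$. Then $-2\le T\le3$, and $T(0)=0$ by the choice of $u$. For $x\ge1$ the atom at $0$ has zero likelihood, so
$$|T(x)-2|\le\frac{4\epsilon}{p_b(x)}\le\frac{4\epsilon}{a_xt_0^xG(m)}.$$
For a small $\epsilon$ that does not depend on $\delta$, we therefore have $T\in\mathcal K_k$.

By Lemma 5, the map $\delta\mapsto T$ is continuous, so it has a fixed point $\delta$. This estimator is Bayes for $\gamma[\delta]$ under $\pi$ and has constant risk. Lemma 1 shows that $\pi$ is least favourable. Since $\pi$ has an atom at $m$, Lemma 3 gives uniqueness when $N=\infty$. ∎

**Corollary 1** *The following are equivalent.*

*(i) $G(m)\ge1/4$.*

*(ii) A boundary prior is least favourable for some $\gamma\in\Gamma$.*

*(iii) As $\gamma$ ranges over $\Gamma$, the supports of least favourable priors are exactly the closed subsets of $I$ that are not intervals.*

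*(iv) No $\gamma\in\Gamma$ has a least favourable prior with support $I$.*

*(v) For every analytic $\gamma\in\Gamma$, all least favourable priors are finitely supported.*

*If these hold and $N=\infty$, each set in (iii) is the support of the unique least favourable prior of some $\gamma\in C^\infty(I)$ with $\gamma'>0$.*

**Proof.** Assume (i). Given a closed set $S$ that is not an interval, pick $t\notin S$ between two of its points. Apply Theorem 2 to measures with supports $S\cap[0,t]$ and $S\cap[t,m]$, the second having an atom at $\max S$. Together with Theorem 1(b), this gives (ii)–(v) and the last assertion. If (i) fails, then (ii) and (iii) fail by Theorem 1(a), while (iv) and (v) fail by Theorem 3. ∎

## 4 Applications

**Example 1** *(Poisson model)* For $n$ independent Poisson$(\theta)$ observations, $G(\theta)=e^{-n\theta}$, and the threshold is
$$nm=\log4\approx1.386.$$
The cutoff for estimating $\theta$ itself is $nm\approx0.913$ (Marchand and Parsian, 2006). So a change of estimand can lengthen the range of boundary priors by a factor of about $1.52$, and by no more.

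For every $m<(\log4)/n$, each finite subset of $[0,m]$ with at least two points is the support of the unique least favourable prior of an increasing polynomial. With a $C^\infty$ estimand, the support can be a Cantor set. For every $m>(\log4)/n$, there is an increasing analytic estimand for which no discrete prior is least favourable.

**Example 2** *(Negative Binomial model)* For $n$ independent observations with known shape $\alpha$ and mean $\mu\in[0,\mu_0]$, take $\theta=\mu/(\alpha+\mu)$ and $G=(1-\theta)^{n\alpha}$. The equivalent statements of Corollary 1 hold if and only if
$$\mu_0\le\alpha\,(4^{1/(n\alpha)}-1).$$

**Example 3** *(zero count probability)* Let $N=\infty$ and $G(m)<1/4$, and define $b$ by $G(b)=1/4$. By (4) and Lemmas 1 and 3, the unique least favourable prior for $P_\theta(X=0)$ is $\frac13\Delta_0+\frac23\Delta_b$. Theorem 3 shows that an analytic perturbation of this estimand, arbitrarily small in $C^1$, changes the support from two points to all of $[0,m]$.

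**Example 4** *(Binomial model)* Let $X\sim\mathrm{Binomial}(n,p)$ with $p\in[0,p_0]$, and take $\theta=p/(1-p)$. The threshold is $p_0=1-4^{-1/n}$. Here the sample space is finite, so a finitely supported least favourable prior always exists. Proposition 1 of Dytso et al. (2022) gives the bound $2n+1$ on the number of atoms needed. The Appendix establishes the exact worst case, which occurs on arbitrarily short intervals.

**Proposition 1** *In the Binomial model, let $0<p_0\le1-4^{-1/n}$. Every $\gamma\in\Gamma$ has a least favourable prior with at most $n+2$ atoms. For some increasing polynomial in $p$, the least favourable prior is unique and has exactly $n+2$ atoms.*

We end with a model that has no degenerate endpoint. For $Z\sim N(0,1)$ and $b>0$, put
$$v(b)=E\tanh^2(bZ),\qquad r(b)=e^{-b^2/2}E\operatorname{sech}(bZ).$$
The function $v$ increases strictly from $0$ to $1$, and $r$ decreases strictly from $1$ to $0$. They meet at $m_0\approx1.0567$. Casella and Strawderman (1981) proved that the symmetric boundary prior is least favourable for $\gamma(\theta)=\theta$ when $m\le m_0$. Their constant is also the threshold for the whole class $\Gamma$.

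**Theorem 4** *Let $X\sim N(\theta,1)$ with $\theta\in[-m,m]$.*

*(a) If $m\le m_0$ and $\gamma\in\Gamma$, the support of a least favourable prior is not an interval, and it is finite if $\gamma$ is analytic.*

*(b) If $m>m_0$, no boundary prior is least favourable for any $\gamma\in\Gamma$.*

*(c) If $m>m_0$, there is an analytic $\gamma$ with $\gamma'>0$ whose minimax estimator has constant risk and whose unique least favourable prior has support $[-m,m]$.*

*Hence statements (ii), (iv) and (v) of Corollary 1 are each equivalent to $m\le m_0$.*

The proof is in the Appendix. We do not claim the analogue of statement (iii) for this model.

## 5 Appendix

### 5.1 Proof of Proposition 1

We express all functions in terms of $p$. For an estimator $\delta$ and an estimand $\gamma$, let
$$\xi(p)=\big(P_p(X=x)\{\delta(x)-\gamma(p)\}\big)_{x=0}^n\in\mathbb R^{n+1}.$$
If $\delta$ is minimax, a prior $\pi$ is least favourable if and only if it is carried by the compact set $\{R=\rho\}$ and $\int\xi\,d\pi=0$. Carathéodory's theorem gives the upper bound $n+2$.

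For the lower bound, run the proof of Theorem 2 with $\pi_0,\pi_1$ uniform on disjoint closed intervals $J_0,J_1$ of positive length. This gives $\delta\in\mathcal D$ with $0<\delta(1)<2$, an estimand $\gamma$ as in (5), and a prior $\pi$ with support $J_0\cup J_1$ and $\int\xi\,d\pi=0$.

For a nonzero $y\in\mathbb R^{n+1}$, we have $\langle y,\xi\rangle=B-A\gamma_-$ on $J_0$ and $\langle y,\xi\rangle=B-A\gamma_+$ on $J_1$. Here $B$ is a polynomial and $A=\sum_xy_xP_p(X=x)$ is a nonzero polynomial. If both expressions vanished on their intervals, analyticity would give $A(\gamma_+-\gamma_-)\equiv0$, which is false. Since $\langle y,\xi\rangle$ has mean zero, it takes both signs. Thus $0$ is interior to the convex hull of $\xi(J_0\cup J_1)$.

This remains true if we replace $\delta$ by $c\delta$, with $c<1$ close to $1$, and recompute $\gamma_\pm$, $\gamma$ and $\xi$. Choose $c$ so that $c^{-2}$ is not a critical value of the nonconstant polynomial $V$. Then $1-c^2V$ has only simple roots, so neither of the new functions $\gamma_\pm$ is rational. Consequently, for each $y\ne0$, the function $\langle y,\xi\rangle$ has finitely many zeros on $J_0\cup J_1$.

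Take finitely many points of $J_0\cup J_1$ whose vectors $\xi$ have $0$ in the interior of their convex hull. Move these points slightly, one at a time, so that any $n+1$ of the vectors are linearly independent. This is possible because only finitely many positions are forbidden at each step. Carathéodory's theorem now gives a subset $S$ of at most $n+2$ points carrying a prior with $\int\xi\,d\pi=0$. By linear independence, $S$ has exactly $n+2$ points, and the weights are positive and unique.

Finally, apply Lemma 6 in the variable $p$. For the resulting polynomial, $c\delta$ is Bayes for this prior, with risk $1$ on $S$ and less than $1$ elsewhere. So this prior is the only least favourable one. ∎

### 5.2 Proof of Theorem 4

Let $d_b(x)=\tanh(bx)$. This is the Bayes estimator of $\operatorname{sgn}\theta$ under the symmetric prior on $\{-b,b\}$. The posterior variance is $\operatorname{sech}^2(bx)$, and the marginal density relative to $N(0,1)$ is $e^{-b^2/2}\cosh(bx)$. Hence the Bayes risk is $r(b)$, and by symmetry
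$$E_b(d_b-1)^2=E_{-b}(d_b+1)^2=r(b). \tag{6}$$

**Lemma 7** *The function $V_b(\theta)=\mathrm{Var}_\theta\,d_b(X)$ is even and strictly decreasing on $[0,\infty)$, with $V_b(0)=v(b)$ and $V_b''(0)<0$.*

**Proof.** Write two independent copies of $X$ as $\theta+U\pm W$, where $U,W$ are independent $N(0,1/2)$ variables with density $\varphi$. The variance is half the mean squared difference of two copies, so $V_b(\theta)=E\,h(\theta+U)$ with
$$h(s)=2E\left(\frac{\sinh(2bW)}{\cosh(2bs)+\cosh(2bW)}\right)^2 .$$
This function is even, with a bounded derivative that is negative on $(0,\infty)$. Thus, for $\theta>0$,
$$V_b'(\theta)=\int_0^\infty h'(s)\{\varphi(s-\theta)-\varphi(s+\theta)\}\,ds<0,$$
and $V_b''(0)=-2\int_0^\infty h'(s)\varphi'(s)\,ds<0$. The value $V_b(0)=v(b)$ follows from $d_b$ being odd. ∎

In parts (a) and (b), we normalize so that $\gamma(\pm m)=\pm1$.

**Proof of (a).** Let $\pi$ be least favourable and $\delta=\delta_\pi$. Then
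$$\operatorname{artanh}\delta(x)=\frac12\log\frac{\int(1+\gamma)e^{\theta x-\theta^2/2}\,d\pi}{\int(1-\gamma)e^{\theta x-\theta^2/2}\,d\pi}.$$
The logarithmic derivative of each integral lies in $[-m,m]$, so $\operatorname{artanh}\delta$ has derivative at most $m$.

We compare variances by the usual single crossing argument. Fix $\theta$ and put $f_1(z)=\delta(\theta+z)$. Choose $c$ so that $f_2(z)=\tanh(c+mz)$ satisfies $Ef_2(Z)=Ef_1(Z)$. Then $f_2-f_1$ vanishes at some $z_0$. Since $\operatorname{artanh}f_2-\operatorname{artanh}f_1$ is nondecreasing, $f_2-f_1$ is nonpositive before $z_0$ and nonnegative after it. Both functions are nondecreasing, so
$$Ef_2^2-Ef_1^2=E\big[(f_2-f_1)(f_2+f_1-2f_1(z_0))\big]\ge0.$$
By Lemma 7,
$$V(\theta)\le V_m(c/m)\le v(m)\le r(m)\le\rho.$$
If $\rho>r(m)$, Lemma 2 applies. If $\rho=r(m)$, the symmetric boundary prior is least favourable, and it equals $\pi$ by Lemma 3. ∎

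**Proof of (b).** By (6), every boundary prior has Bayes risk at most $r(m)$, and the symmetric one attains this value. If a boundary prior were least favourable, then $\rho=r(m)$ and $d_m$ would be minimax. But its risk at $0$ is at least $v(m)>r(m)$. ∎

**Proof of (c).** By Lemma 7, $d_b$ is regular. The function $g_b=\gamma[d_b]$ is odd. It has positive derivative, because $E_\theta d_b$ does and the signed square root in Definition 2 is nondecreasing.

For $0<b<m$, the map $z\mapsto E_b(d_b-z)^2$ increases strictly on $[E_bd_b,\infty)$. This half-line contains $g_b(b)$ and $1$, where the map takes the values $v(b)$ and $r(b)$. Hence $g_b(b)-1$ has the sign of $b-m_0$.

Fix $J=[b_1,b_2]$ with $0<b_1<m_0<b_2<m$, and fix $K>\max_{b\in J}g_b(m)/g_b(b)$. Let $\mathcal H_k$ be the set of odd functions $h$ on $\mathbb R$ that are bounded by $K+1$, are $m(K+1)$-Lipschitz, and satisfy $|h|\le1/k$ on $[-k,k]$. This set is convex, and compact for locally uniform convergence.

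By Lemma 5 and the compactness of $J$, we can fix $k$ with the following property. For all $(b,h)\in J\times\mathcal H_k$, the estimator $d_b+h$ is regular, and $\gamma=\gamma[d_b+h]$ satisfies
$$\gamma'>0,\qquad \gamma(m)\le K\gamma(b),\qquad \gamma(b)<1\text{ if }b=b_1,\qquad \gamma(b)>1\text{ if }b=b_2. \tag{7}$$
The estimator is odd, so its variance is even and the unique maximizer is $0$. Hence $\gamma$ is odd.

Let $\tau$ be the average of $\Delta_{-m}$, $\Delta_m$ and the uniform distribution on $I$. Let $T$ be the posterior mean of $\gamma/\gamma(b)$ under $\pi\propto\Delta_{-b}+\Delta_b+\epsilon\tau$. Then $T$ is odd and $|T|\le K$. Its derivative is the posterior covariance of $\theta$ and $\gamma/\gamma(b)$, so $|T'|\le mK$. On $[-k,k]$,
$$|T-d_b|\le\epsilon(K+1)e^{mk+m^2/2}.$$
So $T-d_b\in\mathcal H_k$ for a small $\epsilon>0$ that does not depend on $(b,h)$.

With $\Pi_J$ the nearest point map onto $J$, the map
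$$(b,h)\longmapsto\big(\Pi_J(b+1-\gamma(b)),\ T-d_b\big)$$
is a continuous self-map of $J\times\mathcal H_k$, and so has a fixed point. By (7), this point has $b\notin\{b_1,b_2\}$, which forces $\gamma(b)=1$. Thus $d_b+h=T$ is the Bayes estimator of $\gamma$ under $\pi$.

By Lemma 5, $\gamma$ is analytic and this estimator has constant risk. The prior $\pi$ has support $I$ and an atom at $m$, so Lemmas 1 and 3 complete the proof. ∎
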